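# Delay-Robustness of Distributed Supervisory Control with Unbounded FIFO Channels: A Classification of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the interconnection of agents governs delay-robustness in distributed supervisory control of discrete-event systems (DES). Independent agents report their events over links that are either instantaneous or unbounded FIFO channels. Their local controllers accept every event delivered to them, and must reproduce exactly the behavior of a given nonmarking supervisor. Two graph conditions divide all networks into three classes. On the first, delay-robustness of a localization depends on the supervisor alone and has a polynomial-time test. On the second, no test with a fixed channel capacity is exact; yet verifying finite-state controllers and deciding whether delay-robust controllers exist are both algorithmically solvable, and finite memory suffices. On the third, both problems are undecidable and unbounded memory may be necessary. The third class already contains two agents joined by an instantaneous link in one direction and a FIFO channel in the other.

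## I. Introduction

Supervisor localization [2] turns a monolithic supervisor into one controller per agent, on the assumption that events are communicated instantly. Zhang, Cai, Gan and Wonham [1] call the result *delay-robust* if its logical behavior survives the delay of selected events, and they give an effective test. Their channels hold one occurrence of an event, so the sender must wait before repeating it. As they observe, this may block an uncontrollable event. They leave open the study of other channel models, and single out the question of which global interconnection properties bear on delay-robustness.

Later work on robustness treats timed systems [3], bounded delay [4], and sufficient conditions combined with mutual exclusion [5]. For unbounded delay, Tripakis [6] and Kalyon et al. [7] prove general synthesis problems undecidable. Commutation ("diamond") conditions have a long history in the theory of delay-insensitivity; see Udding [8], Balemi [9], and Beohar and Cuijpers [10].

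The closest results on interconnection concern *synchronizability* of communicating automata, the property that buffering creates no new sequence of sends. Finkel and Lozes [11] prove it undecidable in general and decidable on oriented rings. Di Giusto, Laversa and Peters [12] treat trees. Recent work on protocol implementability [13], [14] compares buffering disciplines. Delay-robustness differs from synchronizability: controllers cannot refuse messages, an observer property is required, and instantaneous and delayed links coexist. Our theorems concern delay-robustness only.

We answer the interconnection question of [1] for unbounded FIFO channels and nonmarking supervisors. The network is any fixed directed multigraph of *fast* (instantaneous) and *slow* (FIFO) links. The plant, the supervisor and the events carried by each link form the input. We define when a slow link has a *bypass*, and the stronger property that it is *entangled*. Theorems 1 and 2 give the following classification.

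| Network | Verifying a finite-state localization | Existence of a delay-robust localization | Finite memory suffices |
|---|---|---|---|
| No bypass | Polynomial time; capacity 1 is exact | Decidable | Yes |
| A bypass, but no entangled link | Decidable; no fixed capacity is exact | Decidable | Yes |
| An entangled link | Undecidable | Undecidable | No |

The main work lies in the middle row, where a controller can receive effects arbitrarily long before their causes. We show that every history can nevertheless be rearranged so that events the controller has seen, and events it has yet to see, alternate only boundedly often.

Three tools are borrowed. Lemma 3 is a form of Keller's confluence theorem [15]. Deriving regularity from bounded alternation follows Hashiguchi's rank method for trace languages [16]. Treating a channel with no alternative route as synchronous is an idea from reachability analysis [17].

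Section II fixes notation, Section III presents the classification, and Section IV illustrates it. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

The plant $\mathbf G$ is the synchronous product of finite deterministic generators $\mathbf G_i$, $i\in N=\{1,\dots,n\}$. They have state sets $Q_i$ and pairwise disjoint alphabets $\Sigma_i$, each divided into controllable and uncontrollable events. For $U\subseteq N$ put $\Sigma_U=\bigcup_{i\in U}\Sigma_i$, and let $s_U$ be the natural projection of a string $s$ on $\Sigma_U$. Write $\Sigma=\Sigma_N$.

The supervisor $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ is finite, deterministic and trim. Its closed behavior $K\subseteq L(\mathbf G)$ is nonempty and controllable. We assume throughout that it is *nonmarking*:
$$L_m(\mathbf{SUP})=K\cap L_m(\mathbf G).$$
Remark 1 in Appendix B shows that the classification fails if controllers may mark arbitrarily. For $s\in K$ put $K_i(s)=\{a\in\Sigma_i\mid sa\in K\}$.

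### B. Distributed Control without Communication Delay

A *network* $H$ is a finite directed multigraph on $N$, without loops, whose links are labeled fast or slow. A link $\ell$ from $j$ to $i$ carries a given, possibly empty, set $\Sigma_\ell\subseteq\Sigma_j$. Links with the same target carry disjoint sets. Let $\Gamma_i$ consist of $\Sigma_i$ and all events carried to $i$, and let $P_i$ be the projection on $\Gamma_i$. The *immediate* events of $i$ are its own events and those carried to it by fast links.

A *local controller* for $i$ maps each $v\in\Gamma_i^*$ to a set of disabled controllable events of $\Sigma_i$. It is *finite-state* if a finite automaton with state outputs computes this map. It defines a prefix-closed language $L_i$ of *accepted* strings. We have $\epsilon\in L_i$, and $v\in L_i$ extends to $va\in L_i$ exactly when either

- $a\in\Gamma_i-\Sigma_i$, or
- $a\in\Sigma_i$ is eligible in $\mathbf G_i$ and is not disabled at $v$.

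Thus imported events are never refused, as in [1, Remark 1]. Put $\mathrm{En}_i(v)=\{a\in\Sigma_i\mid va\in L_i\}$.

A family of local controllers is a *localization* of $\mathbf{SUP}$ if
$$K=\{s\in\Sigma^*\mid P_is\in L_i\text{ for all }i\}.$$
In that case $K_i(s)=\mathrm{En}_i(P_is)$ for $s\in K$.

Let $A_i$ be the set of agents with a directed path to $i$, including $i$. Since $A_i$ is closed under predecessors, a localization satisfies
$$s\in K\ \Longrightarrow\ s_{A_i}\in K,\quad P_i(s_{A_i})=P_is,\quad K_i(s_{A_i})=K_i(s).\tag{1}$$

## III. Distributed Control with Unbounded FIFO Channels

Each slow link now has an initially empty queue, and each agent has an initially empty *record* in $\Gamma_i^*$. An event $a\in\Sigma_j$ can occur if $a\in\mathrm{En}_j(v)$, where $v$ is the record of $j$. It is appended to the record of every agent for which it is immediate, and to the queue of every slow link carrying it. At any time a *delivery* may move the head of a queue to the end of its target's record.

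Let $\mathbf{SUP}'$ be the resulting system. A run is marked if it ends with all queues empty and all $\mathbf G_i$ in marker states. The projection $P$ erases deliveries, and the image of a run is its *history*.

**Definition 1** (after [1]). The family of controllers is *delay-robust* if

1. $PL(\mathbf{SUP}')=K$ and $PL_m(\mathbf{SUP}')=L_m(\mathbf{SUP})$;
2. (observer property) whenever $\rho\in L(\mathbf{SUP}')$ and $(P\rho)w\in L_m(\mathbf{SUP})$, there is $\rho'$ with $P\rho'=w$ and $\rho\rho'\in L_m(\mathbf{SUP}')$.

Delay-robustness *at capacity* $c\ge1$ is defined in the same way, except that an event cannot occur while a queue that carries it holds $c$ events.

### A. Views and the Diamond Condition

Agent $i$ observes several *streams*: one of immediate events, and one for each incoming slow link. When comparing two strings, we identify the $t$-th occurrence of a stream in one with the $t$-th occurrence of that stream in the other.

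**Definition 2.** A string $v\in\Gamma_i^*$ is a *view* of $s\in\Sigma^*$ for $i$ if

- (V1) $v$ and $s$ have the same immediate stream;
- (V2) each slow stream of $v$ is a prefix of the corresponding stream of $s$;
- (V3) a slow occurrence that precedes an immediate occurrence in $v$ also precedes it in $s$.

The view is *complete* if equality holds throughout (V2).

For example, $P_is$ is a complete view of $s$. In any run, the record of $i$ is an accepted view of the history. It is complete exactly when the queues into $i$ are empty.

Conversely, *accepted views of $s$, one for each agent, are the records of a single run with history $s$*. To build the run, deliver each slow occurrence of a view, in order, just before the next immediate occurrence of that view, or at the end if there is none. By (V3) it has been sent by then.

A *violation* is a triple $(i,s,v)$, with $s\in K$ and $v$ an accepted view of $s$ for $i$, such that either $\mathrm{En}_i(v)\not\subseteq K_i(s)$, or $v$ is complete and $\mathrm{En}_i(v)\ne K_i(s)$.

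**Lemma 1.** *A family is delay-robust iff it has no violation. In that case it is a localization, and is delay-robust at every capacity. A violation with $|s|<c$ rules out delay-robustness at capacity $c$.*

*Proof.* Suppose there is no violation. By induction every history lies in $K$. Any run can be extended by emptying the queues. All records are then complete, so every event permitted by $K$ can occur. Repeating this step gives Definition 1 at any capacity. Applying the absence of violations to the views $P_is$ shows inductively that the family is a localization.

Now suppose the family is delay-robust and $(i,s,v)$ is a violation. Since $s$ is a history, every agent has an accepted view of it. Hence some run has history $s$ and record $v$ at $i$. An event in $\mathrm{En}_i(v)-K_i(s)$ would extend this run outside $K$. So $v$ is complete, and some $a\in K_i(s)$ is not in $\mathrm{En}_i(v)$. As $\mathbf{SUP}$ is trim, the observer property requires that $a$ can occur after some deliveries. But no delivery can change $v$, a contradiction. If $|s|<c$, no queue is full in this argument. ∎

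The *fast components* of $U\subseteq N$ are the connected components formed by the fast links between agents of $U$, ignoring direction. Write $s\equiv_U t$ if $s,t\in K$ and $sw\in K\Leftrightarrow tw\in K$ for all $w\in\Sigma_U^*$. The *diamond condition* $\mathrm D(U)$ is
$$sa\in K,\ sb\in K\ \Longrightarrow\ sab\equiv_U sba$$
for all $s\in K$ and all events $a,b$ of agents in different fast components of $U$.

The relation $\equiv_U$ depends only on the states reached, and is computed by partition refinement. So $\mathrm D(U)$ can be checked in polynomial time.

**Lemma 2.** *Suppose a family is delay-robust with unbounded queues, at some capacity, or with the one-slot-per-event channels of [1]. Then $\mathrm D(U)$ holds for every $U$.*

*Proof.* In each model, consider a run with history $s$ that ends with empty channels. By Definition 1, an event $a$ can occur next iff $sa\in K$. Thus any $s\in K$ can be executed, emptying the channels after each event.

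Take $a,b$ as in $\mathrm D(U)$. Neither is immediate for the owner of the other, and they use different channels. So after $s$ they can occur in either order before any delivery, and $sab,sba\in K$.

No agent of $U$ has both events immediate. We can therefore empty the channels so that each agent of $U$ has the same record in both runs. Continue both runs with the same events of $\Sigma_U$, emptying the channels after each. The records in $U$ stay equal, so the same continuations are possible. ∎

Partition $U$ into *blocks*, each a union of fast components of $U$. For $u,u'\in\Sigma_U^*$, obtain $u'/u$ from $u'$ by deleting the first $\min(|u_Z|,|u'_Z|)$ events of each block $Z$.

**Lemma 3** (cf. [15]). *Assume $\mathrm D(U)$. Let $u,u'\in\Sigma_U^*$ and $pu,pu'\in K$. Suppose that for each block $Z$, one of $u_Z,u'_Z$ is a prefix of the other. Then*
$$pu(u'/u)\equiv_U pu'(u/u').$$

*Proof.* If $pa,pg\in K$ and $g\in\Sigma_U^*$ has no event from the block of $a$, repeated use of $\mathrm D(U)$ gives $pag\equiv_U pga$.

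Now use induction on $|u|$, the case $u=\epsilon$ being trivial. Let $u=au_1$. If $u'$ has an event from the block of $a$, then $u'=gag'$ with $g$ as above. So $pagg'\equiv_U pu'$, and we apply the hypothesis at $pa$ to $u_1$ and $gg'$. Otherwise $pau'\equiv_U pu'a$, and we apply it at $pa$ to $u_1$ and $u'$. ∎

### B. Networks on Which Capacity One Is Exact

For a slow link $e$ from $k$ to $i$, let $H_e$ be the subnetwork induced by $A_i$, with $e$ deleted.

**Definition 3.** A *bypass* of $e$ is a path from $k$ to $i$ in $H_e$ that follows slow links forward and fast links in either direction.

A fast link may be followed backward because its target can certify the order of events at its two ends.

**Theorem 1.** *Suppose no slow link of $H$ has a bypass. For every nonmarking $\mathbf{SUP}$ and every localization over $H$, the following are equivalent:*

- *(a) the localization is delay-robust;*
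- *(b) it is delay-robust at capacity 1;*
- *(c) $\mathrm D(A_i)$ holds for every $i$.*

*If some slow link has a bypass, then neither a fixed capacity nor any condition independent of the controllers characterizes delay-robustness over $H$.*

By Lemma 2, a localization on a network without bypasses that passes the test of [1] is therefore delay-robust with unbounded FIFO channels. The last assertion of the theorem is made precise by the following result, proved in Appendix B.

**Proposition 1.** *Suppose some slow link has a bypass, and let $c\ge1$. Then some $\mathbf{SUP}$ has two finite-state localizations with the same link alphabets, both delay-robust at capacity $c$, of which exactly one is delay-robust.*

*Proof of Theorem 1.* Lemmas 1 and 2 give (a)⇒(b)⇒(c). Assume (c), fix $i$, and put $A=A_i$. Let $v$ be an accepted view of $s\in K$. By (1) we may take $s\in\Sigma_A^*$. We construct $t\in K$ with $P_it=v$.

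Let $e_1,\dots,e_d$ be the slow links into $i$. Let $W_h$ be the set reachable in $H_{e_h}$ from the source of $e_h$ by paths of the kind in Definition 3. Then $i\notin W_h$. Within $A$, the only link leaving $W_h$ is $e_h$, and no fast link enters $W_h$. Every simple directed path from $W_h$ to $i$ ends with $e_h$, so the $W_h$ are disjoint. Put $W_0=A-\bigcup_{h\ge1}W_h$, and use $W_0,\dots,W_d$ as blocks.

Schedule the deliveries to $i$ along $s$ so that its record is $v$, and build $t$ by following this schedule. Append each event of $W_0$ when it occurs. When an occurrence is delivered over $e_h$, append the part of $s_{W_h}$ not yet appended, up to and including that occurrence. Then $P_it=v$ and $t_{W_0}=s_{W_0}$, and each $t_{W_h}$ is a prefix of $s_{W_h}$.

We show $t\in K$ by induction. Let $t'a$ be a prefix of $t$ with $t'\in K$ and $a\in\Sigma_m$. Let $s'a$ be the prefix of $s$ ending in the same occurrence. We need $a\in\mathrm{En}_m(P_mt')$.

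- If $m=i$, then $P_i(t'a)$ is a prefix of $v$, and so is accepted.
- If $m\in W_0-\{i\}$, all predecessors of $m$ lie in $W_0$, so $P_mt'=P_ms'$.
- If $m\in W_h$ with $h\ge1$, then $s'a/t'=ra$, where $r$ has no event of $W_0\cup W_h$. Lemma 3 gives $t'ra\in K$. All predecessors of $m$ lie in $W_0\cup W_h$, so $P_m(t'r)=P_mt'$.

Thus $t\in K$ and $\mathrm{En}_i(v)=K_i(t)$. Lemma 3 gives $t(s/t)\equiv_A s$. Since $s/t$ has no event of $W_0$, the same lemma gives $K_i(t)\subseteq K_i(t(s/t))=K_i(s)$. If $v$ is complete, then $P_i(s/t)=\epsilon$ and equality holds. So there is no violation, and (a) follows. ∎

### C. Networks on Which Verification and Synthesis Are Decidable

Two agents are *coupled* in a subnetwork if they are joined by a chain of links, ignoring direction, each of which is fast or lies on a directed cycle of that subnetwork. The empty chain is allowed, so coupling is an equivalence relation.

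**Definition 4.** A slow link $e$ from $k$ to $i$ is *entangled* if $k$ is coupled in $H_e$ with $i$, or with the source of another link into $i$.

An entangled link has a bypass, since a link on a cycle can be reversed by following the rest of the cycle.

**Theorem 2.** *Fix a network $H$. Let the input consist of a plant, a nonmarking supervisor and the link alphabets. The following are equivalent:*

- *(a) no slow link of $H$ is entangled;*
- *(b) it is decidable whether a given finite-state localization is delay-robust;*
- *(c) it is decidable whether a delay-robust localization exists;*
- *(d) it is decidable whether a finite-state delay-robust localization exists;*
- *(e) whenever a delay-robust localization exists, a finite-state one exists.*

*When these hold, a finite-state delay-robust localization can be computed if there is one.*

The proof uses three propositions. The first two are proved in Appendix A and the third in Appendix B. Put
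$$B=n(2|X|)^n,\qquad T=|X|^{2B+1}(B+1)^n.$$

**Proposition 2.** *Suppose no link is entangled. Consider a localization in which every $L_i$ has a deterministic generator with at most $q$ states. It is delay-robust iff it is delay-robust at capacity $qT|X|$.*

The *canonical controller* for $i$ permits a controllable event $a$ at $v$ exactly when $v$ is a complete view of some $s$ with $sa\in K$. Denote its accepted language by $L_i^\circ$.

**Proposition 3.** *If some family is delay-robust, so is the canonical family. If in addition no link is entangled, each $L_i^\circ$ has a deterministic generator with at most $|Q_i|2^T$ states.*

**Proposition 4.** *If some link is entangled, then each of (b)–(e) fails. The existence problems remain undecidable when a finite-state localization is supplied with the input.*

*Proof of Theorem 2.* Assume (a). At finite capacity, $\mathbf{SUP}'$ is finite-state and Definition 1 can be checked as in [1]. So Proposition 2 gives (b).

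The generators of Proposition 3, each completed by a sink state, define finite-state controllers with the same accepted languages. This gives (e). Now enumerate the finitely many families of that size, retain the localizations, and test each by (b). This decides (c) and (d), and finds a solution if one exists. Proposition 4 gives all the converses. ∎

## IV. Examples

*Case 1 – Slow links only.* Here the coupling classes are the strong components. Hence no link is entangled iff both of the following hold:

- each strong component is minimally strongly connected, that is, none of its links can be deleted without breaking it;
- no agent receives two links from one strong component other than its own.

Oriented rings and bidirectional trees have no bypass. All acyclic networks without parallel links are decidable. The triangle $1\to2\to3$, $1\to3$ lies in the middle class. Adding $2\to1$ makes it undecidable.

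*Case 2 – Fast and slow links.* Two agents with a slow link in each direction fall under Theorem 1. If one link is made fast, the other becomes entangled. So speeding up a link can make verification undecidable. The same happens in the triangle when $1\to2$ is made fast.

*Case 3 – WORKCELL.* In the workcell of [1], each of three agents imports events from both others, so any slow link is entangled. Lemma 2 still applies, and its proof does not use our assumption on marking. By Case 3 of [1], ROBOT's event 15 and LATHE's event 19 are both permitted after $s=11.12.11.12.13.14$, while $s.19.15$ is not permitted. Hence no choice of local controllers is delay-robust unless a fast link joins these two agents.

## V. Conclusions and Future Work

For nonmarking supervisors, we have classified all networks of instantaneous and unbounded FIFO links. Bypasses determine whether a fixed capacity can decide delay-robustness. Entangled links determine whether verification and synthesis are decidable, and whether finite memory suffices.

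The bounds in Propositions 2 and 3 are large, and we have not determined the exact complexity on the middle class. Our synthesis problem asks for exact reproduction of $\mathbf{SUP}$, using messages that are plant events. Allowing a smaller behavior or additional messages leads to different problems, for which a similar classification would be useful.

## Appendix A. Proofs of Propositions 2 and 3

In Lemmas 4–6 we fix a localization and assume $\mathrm D(U)$ for all $U$. We also fix $\lambda\le\infty$ such that there is no violation with $|s|<\lambda$.

**Lemma 4.** *Let $|t|\le\lambda$. Suppose each agent $m$ has an accepted view of some prefix of $t$ that contains all its own events in $t$. Then $t\in K$.*

*Proof.* Extend each view by the remaining immediate events. These are imported, so the result is an accepted view of $t$. Hence $t$ is the history of a run. No proper prefix of $t$ gives a violation, so each event of the run keeps the history in $K$. ∎

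Given blocks partitioning $U$, call $g\in\Sigma_U^*$ *free at* $p\in K$ if $pg_Z\in K$ for every block $Z$. Lemma 3 has three consequences for such $g$.

- (F1) If $g'\in\Sigma_U^*$ and each $g'_Z$ is a prefix of $g_Z$, then $pg'\in K$. To add the next event of block $Z$, apply the lemma to $g_Z$ and the part of $g'$ already obtained.
- (F2) If moreover $g'_Z=g_Z$ for every $Z$, then $pg'\equiv_U pg$.
- (F3) If $g_1g_2$ is a prefix of $g$, then $g_2$ is free at $pg_1$. Apply the lemma to $g_1$ and $(g_1g_2)_Z$.

Fix an agent $i$ and put $A=A_i$. For a set $J$ of slow links into $i$, let $H_J$ be the subnetwork induced by $A$, with $J$ deleted. As blocks of any $U\subseteq A$ we use its intersections with the coupling classes of $H_J$.

The next lemma says that while the links of $J$ are not needed, different classes influence one another only boundedly often.

**Lemma 5.** *Let $w\in\Sigma_A^*$ and $|pw|\le\lambda$. Suppose $pw_U\in K$ for every $U\subseteq A$ that is closed under predecessors in $H_J$. Then $w=w_1\cdots w_b$, where $b\le(2|X|)^n$ and each $w_t$ is free at $pw_1\cdots w_{t-1}$.*

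*Proof.* Starting from $U=\emptyset$, add the strong components of $H_J$ in topological order. We maintain a factorization of $w$ in which each $(w_t)_U$ is free at $p(w_1\cdots w_{t-1})_U$. Initially one factor suffices. It is enough to show that adding a component splits each factor into at most $2|X|$ pieces.

Let $C$ be the next component, $Y$ its coupling class, and $U'=U\cup C$. For a fixed factor put
$$p''=p(w_1\cdots w_{t-1})_U,\qquad p'=p(w_1\cdots w_{t-1})_{U'},\qquad g=(w_t)_{U'}.$$
By hypothesis $p'g\in K$.

*Classes other than $Y$.* Let $Z\ne Y$ be a class. By induction $p''g_Z\in K$. We use Lemma 4 to show that
$$p'g_Z\in K.\tag{2}$$
An agent outside $U$ has all its events in the prefix $p'\in K$. For $m\in U$, the string $P_m(p''g_Z)$ is accepted. Passing from $p''g_Z$ to $p'g_Z$ only inserts events of $C$, later than all events of $C$ already present. Every link from $C$ to $U$ belongs to $J$ and so is slow. Hence $P_m(p''g_Z)$ is a view of $p'g_Z$, and (2) follows.

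*The class $Y$.* For $u\in\Sigma_{U'}^*$, let $y(u)$ and $z(u)$ be its projections on $U'\cap Y$ and $U'-Y$. By (2) and (F1), $p'z(g)\in K$. For each prefix $g_1$ of $g$, Lemma 3 then gives
$$p'z(g_1)y(g_1)\equiv_{U'}p'g_1.\tag{3}$$
Define
$$\Lambda(g_1)=\{u\in\Sigma_{U'\cap Y}^*\mid p'z(g_1)u\in K\}.$$
By Lemma 3, an event of another block cannot disable such a string $u$. So $\Lambda(g_1)$ can only grow as $g_1$ grows. It depends only on the state reached by $p'z(g_1)$, and therefore changes at most $|X|-1$ times.

Cut the factor just before and just after each event at which $\Lambda$ changes. This gives at most $2|X|-1$ pieces. Let $g_2$ be a resulting piece of $g$, preceded by $g_1$. If $g_2$ is a single event, it is free at $p'g_1$.

Otherwise $\Lambda(g_1)=\Lambda(g_1g_2)$, and this set contains $y(g_1)y(g_2)$ by (3). Using (3) again gives $p'g_1y(g_2)\in K$. For $Z\ne Y$, apply Lemma 3 at $p'$ to $g_1$ and $(g_1g_2)_Z$, using (2). This gives $p'g_1(g_2)_Z\in K$. So $g_2$ is free at $p'g_1$. ∎

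We now describe a cut in a view by finitely many data. A *type* consists of states $x_0,y_0,x_1,y_1,\dots,x_B,y_B$ of $\mathbf{SUP}$, with $x_0$ initial, and an index $h_\ell\in\{0,\dots,B\}$ for each slow link $\ell$ into $i$. A slow link that is parallel to another link is entangled. So if no link is entangled, fewer than $n$ slow links enter $i$, and there are at most $T$ types.

A *left witness* of this type for $v_1$ is a sequence of strings $\alpha_0,\dots,\alpha_B$ such that

- $\xi(x_h,\alpha_h)=y_h$ for all $h$;
- $v_1$ is a complete view of $\alpha_0\cdots\alpha_B$;
- events of $\Sigma_\ell$ occur in $\alpha_h$ only for $h\le h_\ell$.

A *right witness* for $v_2$ is a sequence $\beta_0,\dots,\beta_B$ such that

- $\xi(y_h,\beta_h)=x_{h+1}$ for $h<B$, and $\xi(y_B,\beta_B)$ is defined;
- $v_2$ is a view of $\beta_0\cdots\beta_B$;
- events of $\Sigma_\ell$ occur in $\beta_h$ only for $h\ge h_\ell$, and immediate events occur only in $\beta_B$.

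The *splice* of a left and a right witness of the same type is
$$\alpha_0\beta_0\alpha_1\beta_1\cdots\alpha_B\beta_B\in K.$$
In each stream, the events from the $\alpha_h$ precede those from the $\beta_h$. Also, every $\alpha_h$ precedes the immediate events of the right witness. It follows that $v_1v_2$ is a view of the splice. The right witness and $v_2$ determine whether this view is complete, and which state the splice reaches.

**Lemma 6.** *Suppose no link is entangled. Let $v=v_1v_2$ be an accepted view of $s\in K\cap\Sigma_A^*$, with $|s|\le\lambda$. Then $v_1$ has a left witness and $v_2$ has a right witness of the same type, whose splice $s'$ is a permutation of $s$ with $s'\equiv_A s$.*

*Proof.* Call an occurrence of a $\Gamma_i$-event in $s$ *past* if it appears in $v_1$, and *future* otherwise. Write $s=s^-s^+$, where $s^+$ begins at the first future immediate occurrence, and is empty if there is none. By (V1) and (V3), all past occurrences lie in $s^-$.

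Cut $s^-$ just before the first future occurrence of each slow stream that has one in $s^-$. This gives $s^-=s_0s_1\cdots s_d$ with $d<n$, where $s_0$ has no future occurrence. Fix $h\ge1$ and put $p=s_0\cdots s_{h-1}$ and $w=s_h$. Let $J$ be the set of slow links into $i$ whose first future occurrence lies in $pw$. In $w$, the events carried by $J$ are future, and all other $\Gamma_i$-events are past.

We check the hypothesis of Lemma 5. Let $U$ be closed under predecessors in $H_J$, and apply Lemma 4 to $pw_U$.

- An agent outside $U$ has all its events in $p\in K$.
- For $m\in U-\{i\}$, the string $P_m(pw_U)=P_m(pw)$ is accepted.
- If $i\in U$, take the shortest prefix of $v$ containing all immediate occurrences of $pw$. It is an accepted view of $pw$ and contains only past occurrences. The $\Gamma_i$-events erased in passing to $pw_U$ are carried by $J$, and so are future. This prefix is therefore also a view of $pw_U$.

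Thus $w$ splits into at most $(2|X|)^n$ free factors.

Let $F$ be the union of the coupling classes, in $H_J$, of the sources of the links in $J$. For $e\in J$, agents coupled in $H_J$ are also coupled in $H_e$. As no link is entangled, $F$ contains neither $i$ nor the source of any link into $i$ outside $J$.

Replace each free factor $g$ by $g_Fg_{A-F}$. The first part has no past occurrence and the second has no future occurrence. Do this in every $s_h$, $h\ge1$, and call the result $s'$. By (F2), and because $\equiv_A$ is preserved by permitted continuations in $\Sigma_A^*$, we have $s'\equiv_A s$. Every stream is unchanged, and no slow occurrence has moved from before an immediate occurrence to after it. So $v$ is a view of $s'$.

There are at most $B$ factors in total. Put $\alpha_0=s_0$, and let the successive pairs $(g_F,g_{A-F})$ be $(\beta_0,\alpha_1),(\beta_1,\alpha_2),\dots$. Pad with empty strings and put $\beta_B=s^+$. The past occurrences lie in the $\alpha_h$ and the future ones in the $\beta_h$. In each stream the past precedes the future, so suitable indices $h_\ell$ exist. Restricting (V1)–(V3) to past occurrences, and then to future ones, gives the remaining witness conditions. ∎

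*Proof of Proposition 2.* One direction is Lemma 1. For the other, suppose the localization is delay-robust at capacity $qT|X|$ but has a violation. By Lemma 2, all diamond conditions hold. Choose a violation $(i,s,v)$ with $(|s|,|v|)$ lexicographically least. By (1), $s\in\Sigma_{A_i}^*$, and Lemma 6 applies with $\lambda=|s|$.

Label each of the $|v|+1$ cuts of $v$ by a type from Lemma 6 and by the state reached in the generator of $L_i$. Suppose two cuts have the same label, say after $v_1$ and after $v_1u$, where $v=v_1uv_2$ and $u\ne\epsilon$. Let $a_1,a_2$ be the total lengths of their left witnesses.

Exchanging witnesses gives histories in $K$ with views $v_1v_2$ and $v_1uuv_2$. Their lengths are $|s|+a_1-a_2$ and $|s|+a_2-a_1$ respectively. Both views are accepted and enable the same events as $v$. Both are complete exactly when $v$ is. Both histories have the same set $K_i$ as $s$. Hence both give violations. The first contradicts minimality if $a_1\le a_2$, and the second does if $a_1>a_2$. Therefore $|v|+1\le qT$.

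The occurrences appearing in $v$ divide the rest of $s$ into $|v|+1$ gaps. Deleting a loop of $\mathbf{SUP}$ inside a gap preserves the violation. So each gap has length less than $|X|$, and $|s|<qT|X|$. This contradicts the last assertion of Lemma 1. ∎

*Proof of Proposition 3.* Let the family with languages $L_i$ be delay-robust, and let $v\in L_i^\circ\cap L_i$. An event enabled canonically at $v$ is either uncontrollable and eligible in $\mathbf G_i$, or belongs to $K_i(s)$ for some $s$ with complete view $v$. In both cases it belongs to $\mathrm{En}_i(v)$, using Lemma 1 in the second. By induction, $L_i^\circ\subseteq L_i$ and $\mathrm{En}_i^\circ(v)\subseteq\mathrm{En}_i(v)$.

Thus $\mathrm{En}_i^\circ(v)\subseteq K_i(s)$ whenever $v\in L_i^\circ$ is a view of $s\in K$. For complete views, the reverse inclusion follows from the definition and $K\subseteq L(\mathbf G)$. So the canonical family is delay-robust.

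Now suppose no link is entangled. Lemma 6 applies to the canonical family with $\lambda=\infty$. Let $\theta(v)$ be the set of types for which $v$ has a left witness. Take $v,v'\in L_i^\circ$ with $\theta(v)=\theta(v')$ that lead to the same state of $\mathbf G_i$. We show by induction on $u$ that $vu\in L_i^\circ$ iff $v'u\in L_i^\circ$.

Suppose both are accepted. They admit the same imported and uncontrollable events. Let a controllable $a\in\Sigma_i$ be enabled at $vu$. Then $vu$ is a complete view of some $s$ with $sa\in K$, and by (1) we may take $s\in\Sigma_A^*$. Lemma 6 gives a type in $\theta(v)$ and a right witness for $u$. Splice this with a left witness of the same type for $v'$. The result has complete view $v'u$ and permits $a$. So $a$ is enabled at $v'u$, and the converse follows by symmetry.

Hence $L_i^\circ$ has at most $|Q_i|2^T$ nonempty residuals. ∎

## Appendix B. Proofs of Propositions 1 and 4

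Both constructions concern a slow link $e$ from $k$ to $i$, and share the following setup. Each plant component has one marked state, with all events controllable and selflooped. Agents outside $A_i$ do nothing.

For each ordered pair of agents joined by a link in $H_e$, select one such link, a fast one if possible. Certain events of $k$ will be carried by $e$ alone, and the events $\mathit{alarm}$ and $\mathit{yes}$ by no link. A selected link carries all other events of its source. The remaining links carry nothing.

Choose a spanning tree of $A_i$, directed toward $i$ and containing $e$. Each $m\in A_i$ has an event $\mathit{ok}_m$, with $\mathit{ok}_k$ carried by $e$ alone. The event $\mathit{ok}_m$ can occur once, after $m$ has recorded the $\mathit{ok}$ events of its children and its own *checks* have succeeded. Thus $\mathit{ok}_i$ certifies all checks.

*Proof of Proposition 1.* Take a simple bypass $k=m_0,\dots,m_r=i$. Each $m_t$ has an event $g_t$ that can occur once. Agent $k$ executes an event $d$, carried by $e$ alone, exactly $c+1$ times before $g_0$.

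If the step from $m_{t-1}$ to $m_t$ follows a link forward, then $m_t$ enables $g_t$ after recording $g_{t-1}$. If it follows a fast link backward, $g_t$ is enabled from the start, and $m_{t-1}$ checks that $g_{t-1}$ and $g_t$ have occurred in this order. Agent $i$ checks that $g_r$ has occurred.

Let $\mathbf{SUP}$ be the zero-delay behavior. Every enabling condition is a conjunction of conditions on the immediate stream and requirements that certain events have been recorded. If it holds for a view of $s$, it holds for the zero-delay view, and the converse is true for complete views. So this localization is delay-robust by Lemma 1.

Add an event $\mathit{alarm}\in\Sigma_i$, which the first localization always disables. The second enables it when the record of $i$ contains $\mathit{ok}_i$ and has no $d$ before $g_r$.

If $\mathit{ok}_i$ has occurred, then $d^{c+1},g_0,\dots,g_r$ occurred in this order. With zero delay or capacity $c$, some $d$ was therefore recorded before $g_r$, and the two localizations behave identically. With unbounded queues, all deliveries over $e$ can be postponed until after $g_r$, and then $\mathit{alarm}$ can occur. ∎

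*Proof of Proposition 4.* Let $e$ be entangled, and let $Y$ be the coupling class of $k$ in $H_e$. Choose $j\in Y$ that is either $i$ or the source of another link into $i$.

*Step 1: a copying system.* We make the agents of $Y$ produce a common word over a finite alphabet $\Delta$, followed by an end marker $\dashv$.

In a strong component of $H_e$ consisting of one agent $m\in Y$, that agent freely executes *copy events* $a_m$, $a\in\Delta\cup\{\dashv\}$, stopping after $\dashv_m$.

In each larger component within $Y$, choose a closed walk $m_0,\dots,m_{r-1},m_0$ through all its agents. For each position $h$, agent $m_h$ has events $(a,h)$ and a register. The register is loaded with $a$ when $m_h$ records $(a,h-1)$, with positions taken modulo $r$. It is emptied when $m_h$ executes an event of position $h$.

For $h\ne0$, a register holding $a$ enables $(a,h)$. Register 0 initially holds a letter of $\Delta$. Whenever it holds such a letter, it enables every event $(a,0)$. So one symbol circulates in each round, and the last round carries $\dashv$. The copy events $a_m$ of an agent are those of its first position on the walk.

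Agent $k$ may also freely execute *displays* $\hat a$, $a\in\Delta$, until $\mathit{ok}_k$. These are carried by $e$ alone. The *pattern* of a history is its projection on the events $a_k$ and $\hat a$, $a\in\Delta$. For a regular language $\Pi$, chosen below, the checks are as follows.

- Each $m\in Y$ checks that it has executed $\dashv_m$.
- For each fast link $z\to m$ between different components in $Y$, agent $m$ checks that their copy events form a string in $\{a_za_m\mid a\in\Delta\}^*\dashv_z\dashv_m$.
- Agent $k$ checks that the pattern lies in $\Pi$.
- Agent $i$ checks that it has recorded $\dashv_j$.

Let $K^\Pi$ be the zero-delay behavior. It has three properties.

(C1) *These controllers are delay-robust for $K^\Pi$.* Only the register conditions are new compared with Proposition 1. In $s\in K^\Pi$, events of positions $h-1$ and $h$ alternate, if we count the initial load as an event. In an accepted view, every event of position $h$ needs a fresh load. So if the register is loaded at the end of the view, the view contains every event of position $h-1$ in $s$, and the last is unanswered. The zero-delay register then holds the same symbol.

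Conversely, an unanswered event of position $h-1$ follows every event of position $h$ in $s$. It also does so in any complete view, and leaves the register loaded. Lemma 1 now applies.

(C2) *If $s\in K^\Pi$ contains $\mathit{ok}_i$, then its pattern lies in $\Pi$ and all agents of $Y$ have copied the same word. In each prefix of $s$, the numbers of letters copied by $j$ and $k$ differ by less than $n$.* Indeed, two agents in one component, or joined by a checked fast link, copy the same word and are never more than one letter apart. Fewer than $n$ such steps join $j$ to $k$.

Moreover, an accepted view for $i$ that contains $\mathit{ok}_i$ also contains $\dashv_j$ and $\mathit{ok}_k$. By FIFO order it contains all copy events of $j$ and all displays.

(C3) *Each $\pi\in\Pi$ is the pattern of a history $s(\pi)\in K^\Pi$ ending in $\mathit{ok}_i$.* For each symbol to be copied, including $\dashv$, run one round in every component, in a fixed topological order. Insert each group of displays directly after the copy event of $k$ that precedes it in $\pi$, or at the start if there is none. Finish with the $\mathit{ok}$ events in a fixed order from the leaves to the root. With displays erased, $s(\pi)$ depends only on the copied word.

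*Step 2: encoding computations.* Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on empty input. Pad configurations on the right with a symbol $\square$ for unvisited cells, which $M$ never writes. Let $\Delta$ contain the configuration symbols and a separator $\#$.

Over a *leading* and a *trailing* copy of $\Delta$, let $R$ consist of the strings
$$\mathrm{lead}(\gamma_0\#)\ \prod_{t=1}^{r}\mathrm{mix}(\gamma_t'\#,\gamma_t\#)\ \mathrm{trail}(\gamma_{r+1}\#),\qquad r\ge0.$$
Here $\gamma_0$ is an initial configuration of length at least $2n$, and $\gamma_{r+1}$ is accepting. Each $\gamma_t'$ is the successor of $\gamma_t$ and has the same length. The operation mix alternates leading letters from its first argument with trailing letters from its second, starting with a leading letter. The successor relation can be checked locally, so $R$ is effectively regular.

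The leading word of such a string is $\gamma_0\#\gamma_1'\#\cdots\gamma_r'\#$. Its trailing word is $\gamma_1\#\cdots\gamma_{r+1}\#$.

(R1) *Some string of $R$ has equal leading and trailing words iff $M$ accepts.* Equality says precisely that $\gamma_1=\gamma_0$ and $\gamma_{t+1}=\gamma_t'$ for all $t$.

(R2) *If $M$ rejects, there is $b$ such that, in every string of $R$, the two words differ after erasing $\square$ and truncating to length $b$.* Let $d_0\#\cdots d_z\#$ be the rejecting computation without padding, and let $b$ be its length. Suppose the truncations agree. The unpadded leading word begins with $d_0\#$. If it begins with $d_0\#\cdots d_t\#$, so does the trailing word. As $d_t$ is not accepting, it must then have a successor. So $t<z$, and the leading word continues with $d_{t+1}\#$. This is impossible at $t=z$.

In what follows, $\Pi_1=\{a_k\hat a\mid a\in\Delta\}^*$.

*Step 3: verification is undecidable.* Take $\Pi=\Pi_1$, and let $\mathbf{SUP}$ generate $K^\Pi$. Regard the copy events $a_j$, $a\in\Delta$, as leading letters and the displays as trailing letters. Let $i$ enable $\mathit{alarm}$ when its record contains $\mathit{ok}_i$ and the projection of the record on these letters lies in $R$.

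In a zero-delay history containing $\mathit{ok}_i$, (C2) shows that the leading letters are never more than $n$ ahead. Every string of $R$ begins with more than $2n$ leading letters. So $\mathit{alarm}$ is never enabled with zero delay, and the family is still a localization. By (C1), it is delay-robust iff $\mathit{alarm}$ can never occur.

If $\mathit{alarm}$ occurs, the two recorded words are equal by (C2), and $M$ accepts by (R1).

Conversely, let $w$ be an accepting computation as in (R1), and put $l=|\gamma_0\#|$. Execute the history from (C3) that copies $w$, delaying only $e$. Deliver the $t$-th display just after $i$ records the $(t+l)$-th letter of $w$ from $j$. It has already been sent in round $t$. Deliver the last $l$ displays just before $\mathit{ok}_k$. The projection of the record then lies in $R$, and $\mathit{alarm}$ can occur. So (b) fails.

*Step 4: existence is undecidable.* Let $\Pi_2$ be $R$ with the displays as leading letters and the events $a_k$ as trailing letters. It is disjoint from $\Pi_1$. Take $\Pi=\Pi_1\cup\Pi_2$. Obtain $\mathbf{SUP}$ from $K^\Pi$ by permitting a new event $\mathit{yes}\in\Sigma_i$ exactly when $\mathit{ok}_i$ has occurred and the pattern lies in $\Pi_1$.

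This supervisor has a finite-state localization. By (C2), once $\mathit{ok}_i$ has occurred, the pattern lies in $\Pi_1$ iff the number of displays has always been within $n$ of the number of letters copied by $j$. With zero delay, $i$ can test this with a bounded counter.

Suppose $M$ accepts. By (R1) there are $\pi_1\in\Pi_1$ and $\pi_2\in\Pi_2$ that both copy and display the same word. The histories $s(\pi_1)$ and $s(\pi_2)$ differ only in that each display is earlier in the second. So $P_is(\pi_1)$ is a view of both. Every localization accepts this view and enables $\mathit{yes}$ at it, which is a violation for $s(\pi_2)$. Hence no delay-robust localization exists, even with infinite memory.

Suppose $M$ rejects, and take $b$ from (R2). Keep the controllers of Step 1. Let $i$ also store the first $b$ letters other than $\square$ from the copied word of $j$, and likewise from the displayed word. It enables $\mathit{yes}$ after $\mathit{ok}_i$ iff the stored words agree. By (C2) and (R2), they agree exactly when the pattern lies in $\Pi_1$. With (C1), this finite-state family has no violation.

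The machines that accept and those that reject on empty input are recursively inseparable. So both (c) and (d) fail.

*Step 5: finite memory may not suffice.* Define $\mathbf{SUP}$ as in Step 4, but with $\Delta=\{a\}$ and $\Pi_2=\hat a^{+}(a_k\hat a)^*$. Let $i$ enable $\mathit{yes}$ after $\mathit{ok}_i$ iff it has recorded equally many events $a_j$ and $\hat a$. By (C1) and (C2), this family is delay-robust.

Now consider any delay-robust family. Let $u_t$ be the zero-delay view for $i$ of the rounds that copy $a^t{\dashv}$, without displays. It is accepted. Let $o$ be the projection on $\Gamma_i$ of the final $\mathit{ok}$ events in (C3).

For $t'\ge t$, the string $u_t\hat a^{t'}o$ is a complete view of $s(\hat a^{t'-t}(a_k\hat a)^t)$. It is accepted: after $u_t$, all its events are imported except the final $\mathit{ok}_i$, which Lemma 1 forces to be enabled. The same lemma shows that $\mathit{yes}$ is enabled at this view iff $t'=t$. So the controller must be in different states after $u_t$ and $u_{t'}$ whenever $t<t'$. Hence (e) fails. ∎

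**Remark 1.** If local controllers may mark their records arbitrarily, verification is undecidable even for two agents with one slow link in each direction. Give agent $m\in\{1,2\}$ a copy of $\Delta$ and an event $f_m$. Enable and communicate everything. Let both controllers mark the records that contain both $f_1$ and $f_2$. In addition, let controller 1 mark $R$, with its own letters leading, and let controller 2 mark $\{a_1a_2\mid a\in\Delta\}^*$.

With zero delay, the jointly marked strings are exactly those containing both $f_1$ and $f_2$. By (R1), delay produces a further marked history iff $M$ accepts. All other requirements of Definition 1 hold.
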